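# Exact Minimax Regret for Distribution-First Learning of Risk-Sensitive Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Criteria such as cumulative prospect theory (CPT) give extra weight to rare outcomes, so small errors in an estimated outcome distribution can change the recommended treatment. Fang, Chen and Liu (2026) bounded the regret of plug-in treatment rules through the Hölder exponent of the criterion. We show that their CPT rate is polynomially suboptimal, and we determine the optimal one. A single multiscale first stage, computed without knowledge of the criterion, attains the minimax regret up to constants for every continuous probability weighting, every degree of smoothness and every doubling margin function, with no density assumption on the covariates. For regular covariate densities we obtain a faster exact rate up to smoothness two, and we prove that this formula fails beyond two. For Tversky–Kahneman weights with exponent $\gamma$, smoothness $\beta$ and $p$ covariates, these rates equal those for the mean exactly when $\gamma\ge(\beta+p)/(2\beta+p)$.

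## 1 Introduction

An individualized treatment rule (ITR) recommends a treatment from a patient's covariates. When patients care about risk, treatments should be ranked by a functional of the conditional outcome distribution. Fang, Chen and Liu [1] proposed to estimate these distributions once and then plug them into any criterion. Their main theorem bounds the regret by $2\bar e\,\Psi(2\bar e)$. Here $\Psi$ is a margin function, and $\bar e\propto\delta^\rho$ combines the uniform first-stage error $\delta$ with the Hölder exponent $\rho$ of the criterion.

Their leading non-Lipschitz example is CPT with Tversky–Kahneman weights [2], where $\rho$ is the smaller weighting exponent $\gamma<1$. Suppose that $p$ covariates have a regular density, that the conditional CDFs are $\beta$-Hölder in the covariates with $\beta\le1$, and that $\Psi(t)\lesssim t^\kappa$. Put $q=p/\beta$. With a kernel first stage, their theorem gives regret
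$$O_{\mathbb P}\{(\log n/n)^{(1+\kappa)/D_0}\},\qquad D_0=(2+q)/\gamma .$$
This bound combines two worst cases that do not occur together. The weights are steep only near probabilities 0 and 1, whereas probabilities are hardest to estimate near $1/2$.

**Problem description.** We ask: *what is the smallest regret attainable under a given probability weighting, and can one first stage attain it for all weightings at once?*

**Related work and our method.** For the mean, the optimal rates are the classification rates of Audibert and Tsybakov [3]. Kock, Preinerstorfer and Veliyev [4] obtain near-minimax bandit regret for Lipschitz functionals, with $\beta\le1$ and a density bounded away from zero. Wan, Li and Wu [5] study Lipschitz functionals of the marginal outcome law over restricted policy classes. For CPT, Prashanth et al. [6] use the Hölder argument without covariates, and Dey, Bhore and Ghosh [7] study bandits with additive noise. We know of no earlier improvement of the CPT rate in [1], and no earlier matching bounds for non-Lipschitz weights in its model.

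We replace the Hölder exponent by a modulus of continuity, in the spirit of Donoho and Liu [8]. That small function values can be estimated faster, and that smoothness two is a threshold for this effect, was observed for densities by Patschkowski and Rohde [9]. Our merging of scales is related to Lepski's method in its interval-intersection form [10], although our intervals contain only a bias allowance. To handle arbitrary designs, we combine Le Cam–Birgé tests [11], barycentric spanners [12] and leave-one-out counting [13].

**Contributions.** (1) We determine the minimax regret for every continuous weighting, without logarithmic gaps. (2) For Tversky–Kahneman weights, we replace $D_0$ by the optimal value
$$D=\max\{2+q,\ (1+q)/\gamma\}<D_0. \tag{1}$$
(3) For general criteria that are Hölder-stable in the sup norm, we remove the logarithm from the rate in [1], extend it to every $\beta>0$, and find the optimal worst-case rate without a density assumption.

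## 2 Multiscale Distribution-First ITR Learning

The data are $n$ independent copies of $(X,A,Y)\in[0,1]^p\times\{-1,1\}\times[-1,1]$. The design $P_X$ has support $\mathcal X$.

**Assumption 1 (Identification).** For both arms $a$, we have $Y=Y(A)$, $Y(a)\perp A\mid X$ and $\mathbb P(A=a\mid X)\ge\eta$, where $0<\eta\le1/2$.

Write $F_a(y\mid x)=\mathbb P(Y\le y\mid X=x,A=a)$.

**Assumption 2 (Smoothness).** Let $\beta>0$, $L\ge1$ and $\ell=\lceil\beta\rceil-1$. For every $a$ and $y$, the function $F_a(y\mid\cdot)$ extends from $\mathcal X$ to a $C^\ell$ function $f:\mathbb R^p\to[0,1]$ with
$$|f(x')-f_x(x')|\le L\|x'-x\|_\infty^\beta\quad\text{for all }x,x',$$
where $f_x$ is the Taylor polynomial of degree $\ell$ at $x$.

For $\beta\le1$, Hölder functions on $\mathcal X$ always extend, so this is the condition of [1].

A criterion $\mathcal T$ defines scores $Q_a(x)=\mathcal T\{F_a(\cdot\mid x)\}$, the gap $\Delta=|Q_1-Q_{-1}|$, and the regret
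$$\mathcal R(\pi)=\int\{\max_aQ_a(x)-Q_{\pi(x)}(x)\}\,P_X(dx).$$
Algorithm 1 uses local fits $\widehat F_{a,j}$ and tolerances $d_j$ at scales $j=0,\dots,J$, defined in Section 2.2.

> **Algorithm 1 (Multiscale plug-in rule).**
> 1. For each arm $a$, set $G_J=\widehat F_{a,J}$.
> 2. For $j=J-1,\dots,0$, set $G_j=\operatorname{median}\{\widehat F_{a,j}-d_j,\ G_{j+1},\ \widehat F_{a,j}+d_j\}$ pointwise. Put $\widehat F_a=G_0$.
> 3. Given $\mathcal T$, return $\widehat\pi(x)\in\arg\max_a\mathcal T\{\widehat F_a(\cdot\mid x)\}$.

### 2.1 Treatment criteria

**CPT-type criteria.** These have the form
$$\mathcal T(F)=M_+\!\int w_+\{1-F(y)\}\,\nu_+(dy)-M_-\!\int w_-\{F(y)\}\,\nu_-(dy). \tag{2}$$
Here $M_\pm>0$, and $\nu_+$ and $\nu_-$ are probability measures on $[0,1)$ and $[-1,0)$. The weights $w_\pm:[0,1]\to[0,1]$ are continuous, with $w_\pm(0)=0$ and $w_\pm(1)=1$. In CPT, $M_\pm\nu_\pm$ are the Stieltjes measures of the value function. The mean and CVaR are special cases. The Tversky–Kahneman weight is $w_\gamma(s)=s^\gamma/\{s^\gamma+(1-s)^\gamma\}^{1/\gamma}$.

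**Hölder-stable criteria.** Following [1], we call a bounded criterion $\rho$-Hölder-stable, $0<\rho\le1$, if
$$|\mathcal T(G)-Q_a(x)|\le L_{\mathcal T}\|G-F_a(\cdot\mid x)\|_\infty^\rho$$
for all $a$, $x$ and CDFs $G$ such that this norm is at most $\epsilon_{\mathcal T}$. By boundedness, the inequality extends to all CDFs on $[-1,1]$ with a larger constant.

### 2.2 First-stage conditional distribution estimation

Let $\Pi$ be the space of polynomials of degree at most $\ell$, and let $m=\dim\Pi$. Set
$$h_j=2^{-j},\qquad\varepsilon_j=L(2h_j)^\beta,\qquad d_j=128m\varepsilon_j .$$
Let $J$ be the first index with $d_J\le1/n$. At scale $j$, partition $[0,1]^p$ into dyadic boxes $B$ of side $h_j$. Let $B^*$ be the closed concentric box of side $3h_j$. Each $f$ in Assumption 2 is within $\varepsilon_j$ of $f_x$ on $B^*$, for every $x\in B$. A fit at $x\in B$ uses the arm-$a$ observations in $B^*$.

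**Linear fit.** Choose weights that minimize $\max_i|W_i|$ subject to
$$\sum_iW_i\varphi(X_i)=\varphi(x)\ \text{ for all }\varphi\in\Pi,\qquad\sum_i|W_i|\le2m .$$
Put
$$\widehat F_{a,j}(y\mid x)=\min\Big\{1,\ \sup_{y'\le y}\sum_iW_i\mathbf 1(Y_i\le y')\Big\}.$$
If the linear program is infeasible, use the point mass at zero. For $\beta\le1$ the fit is simply the local empirical CDF. Linear fits are CDFs. So is $\widehat F_a$, because the median is monotone in its arguments and $G_j$ lies between $G_{j+1}$ and $\widehat F_{a,j}$.

**Tournament fit.** This fit is needed only for CPT-type criteria with $\beta>2$. For $s,t\in[0,1]$, let
$$\chi(s,t)=\frac{(s-t)^2}{(s+t)(2-s-t)},\qquad 0/0=0 .$$
Fix $y$. Let $x_1,\dots,x_N$ list the local covariates together with the query $x$. The labels are $Z_i=\mathbf 1(Y_i\le y)$, and the query receives label 0. Let $\mathcal K$ be the set of continuous $g:B^*\to[0,1]$ within uniform distance $\varepsilon_j$ of $\Pi$. Writing $g_i=g(x_i)$, define
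$$\mathcal D_r(g,g')=\sum_{i:\,|g_i-g_i'|>r}\chi(g_i,g_i').$$

Take $r=8\varepsilon_j$. Let $\mathcal N$ be a maximal subset of $\mathcal K$ whose distinct members satisfy $\mathcal D_r>1$. It is finite, by compactness of $[0,1]^N$. We build it greedily from a fixed dense sequence in $\mathcal K$, so it depends measurably on the multiset $\{x_i\}$ alone. Lower semicontinuity of $\mathcal D_r$ ensures maximality. Define the antisymmetric statistic
$$\Gamma(g,g')=\sum_{i:\,|g_i-g_i'|>4r}b_i\Big(Z_i-\frac{g_i+g_i'}2\Big),\qquad b_i=\frac{g_i'-g_i}{(g_i+g_i')(2-g_i-g_i')}\in[-1,1].$$
The fit is $\widehat g(x)$, where $\widehat g\in\mathcal N$ minimizes
$$\operatorname{crit}(g)=\max\{\mathcal D_{4r}(g,g'):g'\in\mathcal N,\ \Gamma(g,g')\ge0\}.$$
The resulting $\widehat F_a$ takes values in $[0,1]$ but need not be monotone in $y$. Formula (2) is applied to it directly.

## 3 Theoretical Properties

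Constants $c,C$ and those in $\asymp$ may depend on the fixed model parameters and the criterion. They never depend on $n$, $x$, $y$ or the particular data law.

Define
$$\Lambda(s,t)=\chi(s,t)\,|s-t|^q,\qquad\omega(z)=\max_\pm\,M_\pm\max\{|w_\pm(s)-w_\pm(t)|:\Lambda(s,t)\le z\}.$$
The two factors of $\Lambda$ are the information per observation for distinguishing $s$ from $t$, and the covariate volume that a smooth probability needs to move from $s$ to $t$.

Call the design *regular* if it has a density bounded by $C_0$ and every sup-norm ball of radius $r\le1$ centered in $\mathcal X$ has mass at least $c_0r^p$. We take $C_0\ge2^p$ and $c_0\le3^{-p}$. The kernel conditions of [1] imply regularity.

**Proposition 1 (First-stage error).** *Under Assumptions 1 and 2, fix $a$ and consider either of the following losses:*

1. *$\mathcal L(x)=\Lambda\{F_a(y\mid x),\widehat F_a(y\mid x)\}$ for a fixed $y$, with linear fits if $\beta\le2$ and tournament fits otherwise;*
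2. *$\mathcal L(x)=\sup_y|\widehat F_a(y\mid x)-F_a(y\mid x)|^{2+q}$, with linear fits.*

*For every design, an independent $X\sim P_X$, and all $z>0$,*
$$\mathbb P\{\mathcal L(X)>z\}\le C/(nz). \tag{3}$$
*If the design is regular, and $\beta\le2$ in case 1, then*
$$\sup_{x\in\mathcal X}\mathbb P\{\mathcal L(x)>z\}\le Ce^{-cnz}. \tag{4}$$

**Assumption 3 (Margin).** For all $t>0$, $P_X(0<\Delta\le t)\le\Psi(t)$. The function $\Psi:(0,\infty)\to(0,1]$ is nondecreasing and satisfies $\Psi(2t)\le C_\Psi\Psi(t)$.

The choice $\Psi\equiv1$ imposes no restriction. The *polynomial margin* is $\Psi(t)=\min(1,C_\Delta t^\kappa)$. Let $\mathfrak R_n=\inf_{\widetilde\pi}\sup\mathbb E\mathcal R(\widetilde\pi)$, with the supremum over laws satisfying Assumptions 1–3. Let $\mathfrak R_n^{\rm reg}$ be the same quantity over regular designs. The infimum includes rules tailored to $\mathcal T$ and $\Psi$. Every upper bound below is attained by Algorithm 1, whose first stage uses neither.

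**Theorem 1 (Minimax regret without a margin).** *For every CPT-type criterion, every $\beta>0$ and $\Psi\equiv1$,*
$$\mathfrak R_n\asymp\mathfrak R_n^{\rm reg}\asymp\omega(1/n).$$

**Theorem 2 (Boundary-refined minimax regret).** *Let $\mathcal T$ be any CPT-type criterion.*

*(a) Put $z_n=\inf\{z>0:nz\Psi(\omega(z))\ge1\}$. For every $\beta>0$,*
$$\mathfrak R_n\asymp\omega(z_n)\,\Psi(\omega(z_n)).$$

*(b) If $\beta\le2$, then*
$$\mathfrak R_n^{\rm reg}\le C\,\omega(1/n)\,\Psi(\omega(1/n)).$$
*If $n^{p/(2\beta+p)}\Psi(\omega(1/n))\to\infty$, the reverse inequality holds, up to a constant, for large $n$ and every $\beta>0$.*

The form $\bar e\,\Psi(\bar e)$ from [1] is therefore correct once $\bar e$ is replaced by the modulus.

**Corollary 1 (Tversky–Kahneman weights).** *Let $w_\pm=w_{\gamma_\pm}$ with $0<\gamma_\pm\le1$, let $\gamma=\min(\gamma_+,\gamma_-)$, and define $D$ by (1). Under the polynomial margin,*
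$$\mathfrak R_n\asymp n^{-(1+\kappa)/(D+\kappa)}\qquad\text{for all }\beta>0,\ \kappa\ge0 .$$
*For $\beta\le2$ we have $\mathfrak R_n^{\rm reg}\le Cn^{-(1+\kappa)/D}$. This order is exact if $\kappa<Dp/(2\beta+p)$, and in particular if $\beta\kappa<p$.*

For example, take the value $\gamma=0.61$ used in [1], with $p=\beta=1$ and no margin. The rate improves from about $n^{-0.203}$ to the optimal $n^{-0.305}$.

The theorems also cover Prelec's weight $w_\pm(s)=\exp\{-(\log1/s)^\alpha\}$, $0<\alpha<1$ [14], which has no Hölder exponent. Without a margin, its minimax regret has order $\exp[-\{\beta\log n/(\beta+p)\}^\alpha]$.

**Theorem 3 (Hölder-stable criteria).** *Let Assumptions 1–3 hold with the polynomial margin and any $\beta>0$. Let $\mathcal T$ be $\rho$-Hölder-stable, and put $D_\rho=(2+q)/\rho$. With linear fits,*
$$\mathbb E\mathcal R(\widehat\pi)\le\begin{cases}Cn^{-(1+\kappa)/(D_\rho+\kappa)}&\text{for every design},\\ Cn^{-(1+\kappa)/D_\rho}&\text{for regular designs.}\end{cases}$$
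*For each $\rho$ there is such a criterion for which the first rate is minimax, and the second is minimax if $\rho\beta\kappa<p$.*

The exponent in [1] is thus optimal for the worst Hölder-stable criterion, but not for any Tversky–Kahneman criterion with $\gamma<1$. Finally, the restriction $\beta\le2$ in Theorem 2(b) is necessary.

**Proposition 2 (Threshold at smoothness two).** *In Corollary 1, let $\beta>2$ and $\kappa=1/(2\gamma)$, with $C_\Delta$, $C_0$ and $1/c_0$ sufficiently large. Then*
$$\mathfrak R_n^{\rm reg}\ge c\,n^{-\gamma(1+\kappa)/\{3/2+(p-1)/\beta\}} .$$
*If $\gamma\le(\beta+p)/(2\beta+p)$, this is polynomially larger than $n^{-(1+\kappa)/D}$.*

## 4 Discussion

In the settings of Theorems 1 and 2, choosing the criterion after the first stage costs only a constant factor. The cost of probability weighting itself is determined by $\omega$.

Several limits remain. Unlike the deterministic inequality in [1], our upper bounds concern a particular estimator, which requires $\beta$ and an upper bound on $L$. Outcomes are bounded. We make no efficiency claim for the tournament fit and report no experiments. For regular designs with a nontrivial margin, we do not determine the exact rate for general weights when $\beta>2$, or when the growth condition in Theorem 2(b) fails.

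## References

[1] Z. Fang, G. Chen and Y. Liu. Distribution-first framework for learning risk-sensitive individualized treatment rules. arXiv:2611.16274, 2026.

[2] A. Tversky and D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. *J. Risk Uncertain.* 5, 1992.

[3] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[4] A. B. Kock, D. Preinerstorfer and B. Veliyev. Functional sequential treatment allocation with covariates. arXiv:2001.10996, 2020.

[5] Y. Wan, Y. Li and X. Wu. Pessimistic risk-aware policy learning in contextual bandits. arXiv:2605.15620, 2026.

[6] Prashanth L. A., C. Jie, M. Fu, S. Marcus and C. Szepesvári. Cumulative prospect theory meets reinforcement learning: prediction and control. *ICML*, 2016.

[7] D. Dey, S. Bhore and A. Ghosh. Risk-sensitive non-parametric and kernel bandits. arXiv:2611.06489, 2026.

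[8] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. *Ann. Statist.* 19, 1991.

[9] T. Patschkowski and A. Rohde. Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* 44, 2016.

[10] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* 6, 1997.

[11] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42, 2006.

[12] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74, 2008.

[13] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. and Comput.* 115, 1994.

[14] D. Prelec. The probability weighting function. *Econometrica* 66, 1998.

## A Additional theoretical details

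### A.1 Properties of the Modulus

Put $v(s)=\min(s,1-s)$. Let $H^2(s,t)$ be the squared Hellinger distance between Bernoulli laws. With absolute constants,
$$\chi(s,t)\asymp\frac{(s-t)^2}{v(s)+|s-t|}\asymp H^2(s,t)\asymp(\arcsin\sqrt s-\arcsin\sqrt t)^2. \tag{5}$$
The first relation holds because $v\{(s+t)/2\}\asymp v(s)+|s-t|$. The others follow from
$$H^2=\frac{(s-t)^2}{(\sqrt s+\sqrt t)^2}+\frac{(s-t)^2}{(\sqrt{1-s}+\sqrt{1-t})^2}=2-2\cos(\arcsin\sqrt s-\arcsin\sqrt t).$$

**Lemma 1 (Growth).** *For $\lambda\ge1$, $\omega(\lambda z)\le C\sqrt\lambda\,\omega(z)$. For $z\le1$, $\omega(z)\ge cz^{1/(2+q)}$.*

*Proof.* Suppose $\Lambda(s,t)\le\lambda z$. Cut the interval between $s$ and $t$ into $\lceil C\sqrt\lambda\rceil$ pieces of equal length on the arcsine scale. By (5), each piece has $\Lambda\le z$. Summing the increments gives the first claim.

For the second, choose $0<\tau<1/2$ with $w_+(1-\tau)-w_+(\tau)\ge1/2$. Cut $[\tau,1-\tau]$ into $\lceil Cz^{-1/(2+q)}\rceil$ equal pieces, each of which has $\Lambda\le z$. ∎

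**Lemma 2 (Examples).** *As $z\to0$, Tversky–Kahneman weights have $\omega(z)\asymp z^{1/D}$, and Prelec's weight $w$ has $\omega(z)\asymp w(z^{1/(1+q)})$.*

*Proof.* Let $u_z=z^{1/(1+q)}$. The lower bounds follow from Lemma 1 and the pair $(0,cu_z)$. For the upper bounds, suppose $s<t$ and $\Lambda(s,t)\le z$. Put $d=t-s$ and $u=v(s)+d$, so that $d^{2+q}\le Czu$.

Differentiation gives $|w_\gamma'|\le Cv^{\gamma-1}$ (see also [1, Lemma 1]). Considering $v(s)\ge2d$ and $v(s)<2d$ separately,
$$|w_\gamma(t)-w_\gamma(s)|\le Cdu^{\gamma-1}\le C\min\{u^\gamma,\ (zu)^{1/(2+q)}u^{\gamma-1}\}.$$
Use the first term for $u\le u_z$. On $[u_z,2]$, the second term is largest at an endpoint. The increment is therefore at most $C\{z^{\gamma/(1+q)}+z^{1/(2+q)}\}$.

For Prelec's weight, put $b=(1+q)/(2+q)$. The function $w(t)t^{-b}$ decreases on some interval $(0,t_0]$. For $t\le t_0$, this gives
$$w(t)-w(s)\le w(t)\,d/t\le w(t)\min\{1,C(u_z/t)^b\}\le Cw(u_z).$$
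On $[t_0/2,1]$ the weight is $\alpha$-Hölder. The remaining increments are therefore $O(z^{\alpha/(2+q)})=o(w(u_z))$. ∎

### A.2 Proofs of the Main Theoretical Results

We use Proposition 1, which is proved in Section A.3.

**Upper bounds in Theorems 2 and 3.** Let $e(x)=\sum_a|\mathcal T\{\widehat F_a(\cdot\mid x)\}-Q_a(x)|$. For a CPT-type criterion, the identity $\Lambda(1-s,1-t)=\Lambda(s,t)$ gives
$$e(x)\le C\int\omega(\mathcal L_\theta(x))\,\nu(d\theta).$$
Here $\theta=(a,y)$ indexes loss 1, and $\nu$ is the product of the uniform law on arms and $(\nu_++\nu_-)/2$. For a Hölder-stable criterion, the same inequality holds with $\theta=a$, loss 2 and $\omega(z)=z^{1/D_\rho}$. This function also satisfies the first bound of Lemma 1. Hence, for every $z>0$,
$$e(x)\le C_1\omega(z)\{1+S(x)\},\qquad S(x)=\int\sqrt{\mathcal L_\theta(x)/z}\ \mathbf 1\{\mathcal L_\theta(x)>z\}\,\nu(d\theta).$$

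A strictly wrong decision requires $0<\Delta\le e$. Its loss is therefore at most
$$2C_1\omega(z)\big[\mathbf 1\{0<\Delta\le2C_1\omega(z)\}+S\big].$$
Integrating (3) gives $\mathbb ES(X)\le C/(nz)$. Thus
$$\mathbb E\mathcal R(\widehat\pi)\le C\omega(z)\{\Psi(\omega(z))+1/(nz)\}.$$
At $z=2z_n$ we have $1/(nz)\le\Psi(\omega(z))$. Lemma 1 and the doubling of $\Psi$ give the bounds for arbitrary designs. When $\omega(z)\asymp z^{1/D'}$ and the margin is polynomial, $z_n\asymp n^{-D'/(D'+\kappa)}$ and the bound is $Cn^{-(1+\kappa)/(D'+\kappa)}$.

For regular designs take $z=1/n$. Then $S(x)^2\le\int n\mathcal L_\theta(x)\,\nu(d\theta)$. Jensen's inequality and (4) give $\sup_{x\in\mathcal X}\mathbb Ee^{cS(x)^2}\le C$. Put $t=C_1\omega(1/n)$ and split according to $(i-1)t<\Delta\le it$. This yields
$$\mathbb E\mathcal R(\widehat\pi)\le\sum_{i\ge1}it\,\Psi(it)\sup_{x\in\mathcal X}\mathbb P\{S(x)\ge i-2\}\le Ct\Psi(t).\qquad∎$$

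**Lower bounds in Theorem 2.** We use Assouad's lemma in the following form. Consider laws indexed by $\sigma\in\{-1,1\}^{N_0}$. If flipping one coordinate changes the law of one observation by squared Hellinger distance at most $c/n$, for a small absolute $c$, then under uniform $\sigma$ every guess of a coordinate errs with probability at least $1/4$. The construction adapts [3].

Let $z$ be at most a small constant. Choose a sign and $s<t$ attaining $\omega(z)$. Use outcomes in $\{0,1\}$ for the plus sign and in $\{0,-1\}$ for the minus sign. If the nonzero outcome has probability $f$, the score is $\pm M_\pm w_\pm(f)$.

Put $d=t-s$, so that $d^{2+q}\le Cz$. Partition $[0,1]^p$ into $N=h^{-p}\ge2$ cells of side $h\asymp d^{1/\beta}$. Call the central cube of side $h/2$ in a cell its core. Let $\psi_i$ be a rescaled smooth bump with values in $[0,1]$, supported in cell $i$ and equal to one on its core. Declare $N_0$ cells active, assign treatment by a fair coin, and give arm $a$ the probability
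$$f_a=s+d\sum_{i\le N_0}\mathbf 1(\sigma_i=a)\,\psi_i .$$
Assumption 2 holds when the constant in $h\asymp d^{1/\beta}$ is large enough.

Spread mass $\mu$ uniformly on each active core, and spread the remaining mass uniformly on the other cores. The gap is $\omega(z)$ on active cores and zero on the others. Assumption 3 therefore holds if $N_0\mu\le\Psi(\omega(z))$. One flip has squared Hellinger distance
$$\mu H^2(s,t)\le C\mu zd^{-q}\le C\mu zN .$$
The decision at any point of active core $i$ is a guess of $\sigma_i$. Hence the minimax regret is at least $N_0\mu\,\omega(z)/4$ whenever $n\mu zN\le c$.

For (a), note that $z_n$ is bounded. Take $z=c'z_n$, $N_0=\lfloor N/2\rfloor$ and $N_0\mu=c'\Psi(\omega(z))$, with $c'$ small. Since $z<z_n$, we have $n\mu zN\le3c'$.

For (b), take $z=c'/n$, $\mu=1/N$ and $N_0=\lfloor N\Psi(\omega(z))\rfloor$. The design is uniform on all cores and is regular with constants $2^p$ and $3^{-p}$. Since $N\asymp d^{-q}\ge cn^{p/(2\beta+p)}$, the growth condition gives $N_0\ge1$ for large $n$. Thus $N_0\mu\ge\Psi(\omega(z))/2$.

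In both cases, Lemma 1 and doubling remove $c'$ from the arguments. ∎

**Remaining claims.** For $\Psi\equiv1$ we have $z_n=1/n$, and construction (b) has $N_0=N$ for every $n$. This proves Theorem 1. Corollary 1 and the Prelec rate follow from Lemma 2.

For optimality in Theorem 3, take
$$w_\pm(s)=\tfrac12+\tfrac12\operatorname{sign}(2s-1)|2s-1|^\rho .$$
This criterion is $\rho$-Hölder-stable, and pairs starting at $1/2$ give $\omega(z)\asymp z^{1/D_\rho}$. Apply the lower bounds of Theorem 2. ∎

**Proof of Proposition 2.** Use two-point outcomes on the side whose exponent is $\gamma$. Let $f_0(x)=b\sin^2x_1$ for a small constant $b$, and let $d$ be small. Partition the last $p-1$ coordinates into cells of side $h\asymp d^{1/\beta}$, with cores and bumps $\psi_i$ as above. If $p=1$, use one cell and $\psi_1=1$. Assign treatment by a fair coin, and set
$$f_{-1}=d/2,\qquad f_1=f_0+d\sum_i\mathbf 1(\sigma_i=1)\psi_i .$$

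Let the design be uniform on the part of $[0,1]^p$ consisting of $\{f_0\ge d\}$ and the slabs
$$\{f_0\le d/4,\ (x_2,\dots,x_p)\in\text{core }i\}.$$
The slabs have thickness of order $\sqrt d\le Ch$ and lie within $C\sqrt d$ of the first set. The design is therefore regular with constants independent of $d$.

Since $w_\gamma'(s)\asymp s^{\gamma-1}$ near zero, we have $\Delta\ge c\max(d,x_1^2)^\gamma$ on the support. This gives the margin condition with $\kappa=1/(2\gamma)$. The best arm on slab $i$ determines $\sigma_i$. By (5), one flip has squared Hellinger distance at most
$$Ch^{p-1}\int_0^1\frac{d^2}{d+x_1^2}\,dx_1\le Cd^{3/2+(p-1)/\beta}.$$
Choose $d$ to make this equal to $c/n$. The slabs have total mass of order $\sqrt d$, so Assouad's lemma gives regret at least $cd^{\gamma+1/2}=cd^{\gamma(1+\kappa)}$. Finally, $3/2+(p-1)/\beta>1+q$ exactly when $\beta>2$. ∎

### A.3 Estimator-Specific Guarantees

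Fix an arm $a$ and suppress it from the notation. Every finite set of vectors has a *barycentric spanner*: a basis of its span, drawn from the set, in which every member has coefficients in $[-1,1]$. To obtain one, maximize the absolute determinant and apply Cramer's rule [12].

For fixed $y$, write $f=F(y\mid\cdot)$ and $\widehat f_j=\widehat F_j(y\mid\cdot)$. The main local bound is that, for every box $B$ at scale $j$ and every $s\ge d_j$,
$$\mathbb P\{X\in B,\ v(f(X))\le s,\ |\widehat f_j(X)-f(X)|>d_j\}\le\frac{Cs}{nd_j^2}. \tag{6}$$
We prove it for linear fits when $\beta\le2$, and for tournament fits for every $\beta$. Errors never exceed one, so only scales with $d_j<1$ matter. In Sections A.3.1 and A.3.2 we drop $j$ from $h_j$, $\varepsilon_j$ and $d_j$.

#### A.3.1 The linear fit

Let $k(x)=1/\max_i|W_i|$, with $k(x)=0$ if the program is infeasible.

**Lemma 3 (Effective sample size).** *For every design and $0<\theta\le1$,*
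$$\mathbb E[e^{-\theta k(X)}\mathbf 1(X\in B)]\le C/(n\theta).$$
*For a regular design and $x\in\mathcal X$, $\mathbb P\{k(x)<cnh^p\}\le Ce^{-cnh^p}$.*

*Proof.* Add an independent $(n+1)$th observation. Regard the arm-$a$ covariates in $B^*$ as evaluation functionals on $\Pi$. Remove a barycentric spanner $t$ times, or until nothing remains. At most $mt$ indices are removed.

Each surviving functional has $t$ representations on disjoint sets of at most $m$ other indices, with coefficients in $[-1,1]$. Their average gives feasible weights bounded by $1/t$. So at most $mt$ arm-$a$ indices in $B$ have leave-one-out value $k<t$. Exchangeability and positivity give
$$\mathbb P\{X\in B,\ k(X)<t\}\le mt/(\eta n),\qquad t=1,2,\dots$$
Integration proves the first claim.

Now let the design be regular, with $x\in B\cap\mathcal X$. We first show that every set
$$S_\varphi=\{x'\in B^*:|\varphi(x')|\ge|\varphi(x)|/2\},\qquad\varphi\in\Pi,$$
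has mass at least $ch^p$. Normalize $\sup_{B^*}|\varphi|=1$. Zero sets of nonzero polynomials are null, and the unit sphere of $\Pi$ is compact. Hence there is a constant $\tau>0$ such that $B^*\cap\{|\varphi|<\tau\}$ has volume at most $c_0h^p/(2C_0)$. If $|\varphi(x)|\le\tau$, then $P_X(S_\varphi)\ge c_0h^p/2$. Otherwise, the bound $\|\nabla\varphi\|\le C/h$ shows that $S_\varphi$ contains a ball of radius $ch$ around $x$.

The sets $S_\varphi\times\{a\}$ form a VC class of bounded dimension. Each has probability at least $c$ given $X\in B^*$. Apply Chernoff's bound to the number of observations in $B^*$, and then the VC inequality conditionally. With probability at least $1-Ce^{-cnh^p}$, every such set contains at least $c_1nh^p$ observations.

On this event, after fewer than $c_1nh^p$ deletions, the remaining local points still satisfy $|\varphi(x)|\le2\max_i|\varphi(X_i)|$ for all $\varphi$. By separation and Carathéodory's theorem, evaluation at $x$ is a combination of at most $m+1$ remaining evaluations, with coefficients of $\ell_1$ norm at most 2. Extract $\lceil c_1nh^p/(m+1)\rceil$ disjoint representations and average them. ∎

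**Lemma 4 (Concentration).** *Condition on all covariates and treatments, and let $k=k(x)$. Then*
$$\mathbb P\{\sup_y|\widehat F_j(y\mid x)-F(y\mid x)|>d\}\le Ce^{-ckd^2}.$$
*If $\beta\le2$, then also*
$$\mathbb P\{|\widehat f_j(x)-f(x)|>d\}\le C\exp[-ckd^2/\{v(f(x))+d\}].$$

*Proof.* Assume $k>0$. Polynomial reproduction bounds the bias of the weighted sum by $2m\varepsilon\le d/2$. Let $U(y)=\sum_iW_i\{\mathbf 1(Y_i\le y)-F(y\mid X_i)\}$. For $t\ge d/2$ we claim
$$\mathbb P\Big\{\sup_{y:\,v(F(y\mid x))\le s}|U(y)|>t\Big\}\le C\exp\Big(-\frac{ckt^2}{s+t}\Big), \tag{7}$$
provided that $\beta\le2$ or $s=1$.

When $\beta\le2$, Taylor polynomials are affine. For $x'\in B^*$, nonnegativity gives
$$f(x')\le f(x')+f(2x-x')\le2f(x)+2\varepsilon .$$
This holds at every threshold. The half-line $I=\{y:F(y\mid x)\le s\}$ therefore satisfies $\mathbb P(Y_i\in I)\le2s+2\varepsilon$. When $s=1$, that bound is trivial for every $\beta$.

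Symmetrize with Rademacher signs $\sigma_i$, order the outcomes, and apply Lévy's maximal inequality. For $0<\lambda\le k$,
$$\mathbb Ee^{\lambda\sup_I|U|}\le2\,\mathbb Ee^{2\lambda|\sum_i\sigma_iW_i\mathbf 1(Y_i\in I)|}\le4\exp\Big\{C\lambda^2(s+\varepsilon)\sum_iW_i^2\Big\}.$$
Use $\sum_iW_i^2\le2m/k$ and take $\lambda=ckt/(s+t)$. The same argument with $1-F$ handles the other half-line, proving (7).

The first assertion follows with $s=1$, since taking a running maximum and truncating do not increase the sup distance to a CDF.

For the second, an error exceeding $d$ at $y$ requires some $y'\le y$ with
$$|U(y')|>d/2+F(y\mid x)-F(y'\mid x).$$
The right side lies in $[2^{i-1}d,2^id)$ for some $i\ge0$, and then $v(F(y'\mid x))\le v(f(x))+2^id$. By (7), the probability is at most
$$\sum_{i\ge0}C\exp[-c2^ikd^2/\{v(f(x))+d\}].$$
This proves the claim when $kd^2\ge v(f(x))+d$. Otherwise the claim is trivial. ∎

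Lemmas 3 and 4 give (6) for $\beta\le2$.

#### A.3.2 The tournament fit

Fix points $x_1,\dots,x_N$ and $g^*\in\mathcal N$. Put $v_i=v(g_i^*)$ and $\mathcal N_t=\{g\in\mathcal N:\mathcal D_{4r}(g^*,g)\le t\}$. Recall that $r=8\varepsilon$ and $d=16mr$.

**Lemma 5 (Local size of the net).** *For $t\ge1$, we have $|\mathcal N_t|\le(Ct)^m$ and*
$$\sum_i\max_{g\in\mathcal N_t}\chi(g_i^*,g_i)\,\mathbf 1\{|g_i-g_i^*|>d/2\}\le Ct. \tag{8}$$

*Proof.* For $g\in\mathcal N_t$, choose $\varphi_g\in\Pi$ within $2\varepsilon$ of $g-g^*$. Let $g^{(1)},g^{(2)},\dots$ index a barycentric spanner of these polynomials. Put $E_i=\max_l|g_i^{(l)}-g_i^*|$, with $E_i=0$ if the spanner is empty. By (5),
$$\sum_{i:\,E_i>4r}\frac{E_i^2}{v_i+E_i}\le Cmt. \tag{9}$$
Every $g\in\mathcal N_t$ satisfies
$$|g_i-g_i^*|\le m(E_i+2\varepsilon)+2\varepsilon\le2m\max(E_i,4r). \tag{10}$$
A difference exceeding $d/2=8mr$ thus forces $E_i>4r$. Now (5), (9) and (10) give (8).

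Suppose that $g,g'\in\mathcal N_t$ have spanner coefficients within $\theta\le1/(10m)$ of each other. Then
$$|g_i-g_i'|\le m\theta(E_i+2\varepsilon)+4\varepsilon .$$
If the left side exceeds $r$, it follows that $E_i>4r$ and $|g_i-g_i'|\le3m\theta E_i$. At these indices,
$$\chi(g_i,g_i')\le C\theta E_i^2/(v_i+E_i).$$
Indeed, when $v_i\le4mE_i$, use $\chi(g_i,g_i')\le|g_i-g_i'|$. Otherwise (10) gives $v(g_i)\ge v_i/2$, and (5) applies.

By (9), $\mathcal D_r(g,g')\le C\theta t$. Distinct members of $\mathcal N_t$ therefore have $c/t$-separated coefficient vectors in a cube of side 2 and dimension at most $m$. This proves the cardinality bound. ∎

**Proof of (6) for tournament fits.** Add an independent $(n+1)$th observation, and condition on all covariates and treatments. Let $x_1,\dots,x_N$ be the arm-$a$ covariates in $B^*$. All leave-one-out fits at those points lying in $B$ use the same net. Since $f\in\mathcal K$, maximality provides $g^*\in\mathcal N$ with $\mathcal D_r(f,g^*)\le1$.

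Let $\Gamma^\circ$ be the statistic computed with all true labels. Fix $g\in\mathcal N$ and put $t=\mathcal D_{4r}(g^*,g)$. Summing over the indices in $\Gamma^\circ(g^*,g)$, we have
$$\sum_i|b_i|\,|f_i-g_i^*|\le t/4+C .$$
To see this, note that indices with $|f_i-g_i^*|\le|g_i-g_i^*|/4$ contribute at most $t/4$. The other indices satisfy
$$|f_i-g_i^*|>r,\qquad|b_i|\le\frac{C|f_i-g_i^*|}{v_i+|f_i-g_i^*|},$$
so they contribute at most $C\mathcal D_r(f,g^*)\le C$.

It follows that
$$\mathbb E\Gamma^\circ(g^*,g)=\sum_ib_i(f_i-g_i^*)-t/2\le-t/4+C,$$
$$\operatorname{Var}\Gamma^\circ(g^*,g)\le\sum_ib_i^2(v_i+|f_i-g_i^*|)\le C(t+1).$$
Bernstein's inequality gives $\mathbb P\{\Gamma^\circ(g^*,g)\ge-1\}\le Ce^{-ct}$. By a union bound over shells and Lemma 5, the variable
$$\xi=1\vee\max\{\mathcal D_{4r}(g^*,g):g\in\mathcal N,\ \Gamma^\circ(g^*,g)\ge-1\}$$
satisfies $\mathbb E\xi\le C$.

Replacing one label by zero changes each statistic by at most one. In every leave-one-out fit, therefore, $\operatorname{crit}(\widehat g)\le\operatorname{crit}(g^*)\le\xi$. One of $\Gamma(g^*,\widehat g)$ and $\Gamma(\widehat g,g^*)$ is nonnegative, so $\widehat g\in\mathcal N_\xi$.

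Consider indices with $v(f_i)\le s$ and leave-one-out error above $d$. At most $Cs/d^2$ of them have $|f_i-g_i^*|>d/2$, because $\mathcal D_r(f,g^*)\le1$. The rest have $v_i\le2s$ and $|\widehat g_i-g_i^*|>d/2$. By (8), there are at most $C\xi s/d^2$ of these. Taking expectations and using exchangeability and positivity proves (6). ∎

#### A.3.3 Merging the scales

Summing (6) over all scales would lose a logarithm. The following packing bound avoids this loss.

**Lemma 6 (Packing).** *Let $f$ be as in Assumption 2, and let $s_j=s_02^{-j(2\beta+p)}$ with $s_0>0$. Call a box at scale $j$ critical if $s_j\ge24\varepsilon_j$ and $f$ takes a value in $[s_j/4,s_j]$ on it. The volumes of all critical boxes sum to at most a constant independent of $s_0$.*

*Proof.* Let $U_j$ be the union of the boxes at scale $j$ on which $f>s_j$ everywhere. These sets increase with $j$. A critical box $B$ at scale $j$ is disjoint from $U_j$.

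Take $\varphi\in\Pi$ within $\varepsilon_j$ of $f$ on $B$. By equivalence of norms on $\Pi$, there is a fixed $j_0\ge5$ such that $|\varphi|\ge\frac12\sup_B|\varphi|$ on some sub-box at scale $j+j_0$. On that sub-box,
$$f\ge s_j/8-3\varepsilon_j/2\ge s_j/16>s_{j+j_0}.$$
The critical boxes at scale $j$ thus have total volume at most $2^{pj_0}\operatorname{vol}(U_{j+j_0}\setminus U_j)$. The sum over $j$ telescopes and is at most $j_02^{pj_0}$. ∎

**Proof of Proposition 1.** Both bounds are trivial for $z\le C/n$, so assume $z>C/n$. Write $\widehat f=\widehat F(y\mid\cdot)$. Say that scale $j$ *fails* at $x$ if $|\widehat f_j(x)-f(x)|>d_j$. Scale 0 never fails, since $d_0\ge1$.

If no scale up to $j$ fails, then $|G_j-f|\le2d_j$. Each later step of Algorithm 1 projects onto an interval containing $f$, so $|\widehat f-f|\le2d_j$. By considering the first failure, we obtain
$$|\widehat f-f|\le2/n\quad\text{or}\quad\text{some scale with }d_j\ge2^{-\beta-1}|\widehat f-f|\text{ fails}. \tag{11}$$

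*Loss 1, arbitrary design.* Put $\lambda_j(x)=d_j^{2+q}/\{v(f(x))+d_j\}$. By (5) and (11), the event $\mathcal L(x)>z$ forces a failure at a scale with $\lambda_j(x)\ge cz$. It suffices to prove, for every $\zeta>0$, that
$$\sum_j\mathbb P\{j\text{ fails at }X,\ \zeta\le\lambda_j(X)<2\zeta\}\le C/(n\zeta), \tag{12}$$
and then to sum over $\zeta=2^icz$, $i\ge0$.

Set $s_j=d_j^{2+q}/\zeta$. The restriction on $\lambda_j$ reads
$$s_j/2<v(f(X))+d_j\le s_j .$$
By (6), each box $B$ that meets this set contributes at most
$$\frac{Cs_j}{nd_j^2}=\frac{Cd_j^q}{n\zeta}\le\frac{C\operatorname{vol}(B)}{n\zeta}.$$
There are no such boxes when $s_j<d_j$. At most two scales satisfy $d_j\le s_j<4d_j$, and each has total volume at most one. At every other scale, these boxes are critical for $f$ or for $1-f$. Lemma 6 proves (12), and hence (3).

*Loss 1, regular design with $\beta\le2$.* By Lemmas 3 and 4, scale $j$ fails at $x$ with probability at most $Ce^{-cn\lambda_j(x)}$. Since $\lambda_{j-1}\ge2\lambda_j$, summing over scales with $\lambda_j(x)\ge cz$ gives (4).

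*Loss 2.* By (11), the event $\mathcal L(x)>z$ forces a failure, for some $y$, at a scale with $d_j^{2+q}\ge cz$. Use Lemma 3 and the first bound of Lemma 4. For an arbitrary design, summing over boxes bounds the probability of such a failure at scale $j$ by
$$\frac{Ch_j^{-p}}{nd_j^2}\le\frac{C}{nd_j^{2+q}} .$$
For a regular design, the bound is $C\exp(-cnd_j^{2+q})$ at every $x\in\mathcal X$. Summing over the geometric sequence of scales gives (3) and (4). ∎
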